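# Noisy Directional Learning and Layered Potential Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Noisy directional learning leads to logit equilibrium in potential games. This paper determines how far that result extends when each player also makes a private decision and receives an arbitrary private payoff from her own two decisions. For twice continuously differentiable games, behavior approaches the logit equilibria in time average, for all private payoffs, noise levels and initial conditions, if and only if the game is *layered*: a hierarchy of weighted potential games with one-way influence between layers. In a layered game, behavior converges to a single equilibrium for generic private payoffs. Every other twice continuously differentiable game has private payoffs and noise levels under which behavior cycles forever from an open set of initial conditions.

*Keywords:* Noisy directional learning; logit equilibrium; weighted potential games; Fokker–Planck equation; cycles

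*JEL classification:* C62; C73

## I. Introduction

An equilibrium concept is more convincing when a plausible adjustment process leads to it. Anderson, Goeree and Holt (2004) supplied such a process for the logit equilibrium of McKelvey and Palfrey (1995). Their players climb the gradient of expected payoff and make normal errors along the way. Their main result, Proposition 3, states that behavior converges to a logit equilibrium in every potential game.

That result needs no concavity and no restriction on the positive noise levels. It also needs no knowledge of the costs and benefits that a player derives from her own decisions alone, since adding these to a potential game gives another potential game. This matters because an observer who knows how players affect one another seldom knows their private concerns. Which other games have the same property?

Later work on these equations, often under the names McKean–Vlasov or mean-field Langevin dynamics, gives sufficient conditions and examples. Choi, Jeong and Seo (2025) prove convergence to a single steady state for one population with analytic potentials on a torus. Duong, Pavliotis and Tugaut (2025) study several populations in non-convex landscapes. Without a potential, Conger *et al.* (2025) obtain global convergence from a strong monotonicity condition, which restricts private payoffs. Wang and Chizat (2026) and Seo *et al.* (2026) prove local stability in zero-sum games.

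On the negative side, periodic behavior of mean-field diffusions goes back to Scheutzow (1985); see also Luçon and Poquet (2018) and, for non-reciprocal interactions, Gess and Nikolaev (2026). The closest result is due to Mourrat and Pillaud-Vivien (2026), who show that learning cycles in a zero-sum game with a bilinear interaction and quartic private payoffs. These examples concern particular interactions. To my knowledge, no condition on the interaction has been shown to be both necessary and sufficient.

This paper gives such a condition. Each player makes a public decision, as in the original model, and a private one that enters nobody else's payoff. A game is *layered* if some group plays a weighted potential game without regard to the others, and the same is true of the remaining players whatever that group does, and so on. In layered games with Lipschitz payoffs, behavior always approaches the logit equilibria in time average, and it converges to one of them for generic private payoffs. The main contribution is the converse: *every* $C^2$ game that is not layered, with any number of players, cycles for suitable private payoffs and noise levels. In particular, if all players influence one another directly or indirectly, convergence is guaranteed exactly in weighted potential games. The converse uses the private decision, and its private payoffs are specially constructed.

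The proof starts from a weighted form of the closed-path test of Monderer and Shapley (1996), which yields a round of moves on which every participant gains. The difficulty is to make independent, error-prone players follow that round forever. The construction draws on phase reduction for weakly coupled oscillators, as in Kuramoto (1984), on the comparison of rare events in Freidlin and Wentzell (2012), and on confinement by a large drift, as in Katzenberger (1991). Hierarchies and one-way influence have been studied for best-response adjustment by Uno (2016) and Bayer, Kozics and Szőke (2022), with different classes of games.

Section II describes the model. Section III proves stability for layered games, and Section IV proves the converse. Section V concludes, and the longer calculations are in the Appendix.

## II. Evolution and Equilibrium with Private Decisions

There are $n\ge2$ players. Player $i$ makes a public decision $x_i\in X=[x_L,x_H]$ and a private decision $y_i\in[0,1]$. Write $z_i=(x_i,y_i)\in Z=X\times[0,1]$. Her payoff is $\pi_i(x_1,\dots,x_n)+\theta_i(z_i)$. I call $\pi$ the *game* and $\theta$ the *private payoffs*. Both are Lipschitz throughout.

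The state is a profile $\mu=(\mu_1,\dots,\mu_n)$ of distributions on $Z$, with densities $f_i$ when they exist. Expected payoffs are

$$U_i(z_i;\mu)=\theta_i(z_i)+\int\pi_i(x_i,x_{-i})\prod_{j\ne i}d\mu_j. \tag{1}$$

Given noise levels $\nu_i>0$ and independent Wiener processes $w_i$, decisions follow

$$dz_i=\nabla U_i(z_i;\mu(t))\,dt+\sqrt{2\nu_i}\,dw_i, \tag{2}$$

with normal reflection at the boundary of $Z$. The densities obey the Fokker–Planck equations

$$\partial_tf_i=-\operatorname{div}(f_iv_i),\qquad v_i=\nabla(U_i-\nu_i\log f_i), \tag{3}$$

with no flux through the boundary. The steady states are the *logit equilibria*,

$$f_i=\frac{\exp(U_i/\nu_i)}{\int_Z\exp(U_i/\nu_i)},\qquad i=1,\dots,n. \tag{4}$$

Denote the set of these by $\mathcal E$. If no $\theta_i$ depends on $y_i$, the public decisions follow the model of Anderson *et al.* (2004). This section and the next also hold verbatim with $Z=X$.

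Two standard facts will be used.

**(F1)** Every initial profile determines a unique solution. The states reached at times $t\ge1$ lie in a forward-invariant set $\mathcal K$ of profiles of strictly positive continuous densities. This set is compact in the sup norm, and the flow on it is continuous. At positive times, $f_i$ and $\partial_tf_i$ are locally square integrable in time, with values in $H^1(Z)$ and its dual, respectively.

**(F2)** If $\pi$ and $\theta$ are $C^2$, the solution is jointly continuous in time and the initial profile, for the weak topology.

For (F1), the drift is bounded, and it is Lipschitz from the total variation norm of $\mu$ to $L^\infty$. Duhamel's formula therefore gives existence, uniqueness and continuous dependence. After even reflection across the sides of $Z$, the Hölder estimates and two-sided Gaussian bounds for equations with bounded drift apply; see Aronson (1968). The energy estimate gives the last assertion. Fact (F2) follows from Gronwall's inequality when two solutions of (2) are driven by the same noise, as in Sznitman (1984).

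## III. Stability Analysis

Call a non-empty set $S$ of players *leading* if there are weights $\beta_i>0$ and a function $V(x_S)$ such that

$$\beta_i\pi_i(x)-V(x_S)\ \text{ does not depend on }x_i,\qquad i\in S. \tag{5}$$

A *weighted potential game* is one in which the set of all players is leading. Potential games are the case of equal weights. Fixing distributions for the public decisions of some players, and taking expectations, *induces* a game among the others.

**Definition.** A game is *layered* if it has a leading set $S$ such that every profile of distributions for $S$ induces a layered game among the remaining players. A game with no players counts as layered.

For example, take two Cournot industries with linear demand, and let the outputs of the first shift the demand and costs of the second, but not conversely. This game is layered. It has no weighted potential when the shifts affect marginal payoffs.

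For a leading set $S$, use the Liapunov function of Anderson *et al.* (2004) with weights:

$$L(f_S)=\int V\prod_{i\in S}d\mu_i+\sum_{i\in S}\beta_i\int_Z(\theta_i-\nu_i\log f_i)f_i. \tag{6}$$

By (5), the equations for $f_S$ do not involve the other players. The derivative of $L$ with respect to $f_i$ is $\beta_i(U_i-\nu_i\log f_i)$, up to a constant. The chain rule, justified by (F1), and Poincaré's inequality give, on $\mathcal K$,

$$\frac{dL}{dt}=\mathcal D:=\sum_{i\in S}\beta_i\int_Z|v_i|^2f_i\ \ge\ cR,\qquad R:=\sum_{i\in S}\min_{a\in\mathbb R}\|U_i-\nu_i\log f_i-a\|_2^2, \tag{7}$$

for some $c>0$. The function $R$ is continuous on $\mathcal K$ and vanishes exactly when the players in $S$ satisfy (4).

**Proposition 1.** *Let $\pi$ be a layered game, with $\pi$ and $\theta$ Lipschitz. For all positive noise levels and every initial profile, the following hold in the sup norm.*

*(a) The set $\mathcal E$ is non-empty, and*

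$$\lim_{T\to\infty}\frac1T\int_1^T\operatorname{dist}(f(t),\mathcal E)\,dt=0. \tag{8}$$

*(b) If $\mathcal E$ is finite, $f(t)$ converges to a logit equilibrium. For given $\pi$ and noise levels, $\mathcal E$ is finite for a set of private payoffs that is open and dense in the sup norm.*

*(c) If $\pi$ is a weighted potential game, $f(t)$ converges to a logit equilibrium whether or not $\mathcal E$ is finite.*

*Proof:* (a) Consider an ergodic invariant probability measure for the flow on $\mathcal K$, and let $S$ be the leading set in the definition. The expected change of $L$ over a unit of time is zero, so (7) gives $R=0$ almost surely. Thus $f_S$ satisfies (4) and does not move. By ergodicity it is almost surely equal to one fixed profile. The other players then follow the dynamics of the induced game, which is layered. Repeating the argument shows that the measure is a point mass at a logit equilibrium.

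By ergodic decomposition, every invariant measure is supported on $\mathcal E$. The time averages of a trajectory in $\mathcal K$ have weak limit points, and each of these is invariant. This proves (a).

(b) Proceed layer by layer. Suppose the earlier layers converge to limits that satisfy (4). Let $S$ be the next leading set in the game induced by these limits, and define $L$, $\mathcal D$ and $R$ from that game. Only finitely many profiles $f_S$ have $R=0$, because by (a) each extends to an element of $\mathcal E$.

The actual drifts of the players in $S$ differ from those in the induced game by terms that tend to zero uniformly. The calculation in (7) and Young's inequality give

$$dL/dt\ge\tfrac12\mathcal D-o(1)\ge\tfrac c2R-o(1). \tag{9}$$

Suppose $\liminf L<\limsup L$. Choose a level between them that is not a value of $L$ on $\{R=0\}$. By compactness, $R$ is bounded away from zero when $L$ is near this level. At late times (9) prevents $L$ from crossing it downward, a contradiction. Hence $L$ converges, and (9) gives $\int_t^{t+1}R\to0$. Uniform continuity in time implies $R\to0$. A continuous path that approaches a finite set converges, which completes the induction.

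For the generic statement, take $u\in C(Z)^n$ and let $\mu_i^u$ have density proportional to $e^{u_i/\nu_i}$. Put

$$\Psi_i(u)=u_i-\int\pi_i(\cdot,x_{-i})\prod_{j\ne i}d\mu_j^u.$$

Equilibria correspond to solutions of $\Psi(u)=\theta$. The subtracted term is a smooth map. By the Arzelà–Ascoli theorem it has relatively compact range and compact derivative. So $\Psi$ is a proper Fredholm map of index zero on a separable Banach space. The regular values of such a map are dense, by Smale (1965). Properness makes them an open set and makes their preimages finite. Finally, Lipschitz functions are dense in $C(Z)$.

(c) This is an application of the method of Simon (1983), given in the Appendix. Q.E.D.

I claim no novelty for part (c). It is included so that Proposition 1 contains the original convergence statement for Lipschitz payoffs.

## IV. Instability Analysis

From now on $\pi$ is $C^2$. Write $D_i=\partial\pi_i/\partial x_i$, and say that $j\ne i$ *influences* $i$ if $D_i$ depends on $x_j$. The game is *connected* if a chain of influences leads from every player to every other. No outsider influences a leading set. A connected game is therefore layered if and only if it is a weighted potential game.

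**Proposition 2.** *Let $\pi$ be a $C^2$ game that is not layered. There are private payoffs $\theta_i\in C^2(Z)$ and positive noise levels for which:*

*(a) equation (3) has a non-constant periodic solution;*

*(b) from a non-empty, weakly open set of initial profiles, the solution stays a fixed positive distance from $\mathcal E$ in a metric for weak convergence, and some player's mean public decision oscillates forever without damping.*

*If $\pi$ is connected, any sufficiently small noise levels can be used, with $\theta$ depending on them.*

The idea is to make each player's private payoff a narrow ridge along a closed curve in $Z$. A player can move uphill all the way around a closed curve only if the others move at the right times. The first lemma finds moves that make this possible for everyone at once.

A *circuit* is a finite closed sequence of profiles of interior public decisions in which one player moves at each step. A player's *gain* is the sum of the changes in her payoff over her own moves.

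**Lemma 1.** *If $\pi$ is not layered, there are a set $C$ of at least two players and smooth positive densities $\bar f_j$ on $X$, $j\notin C$, such that the game induced on $C$ is connected and has a circuit with all gains positive. If $\pi$ is connected, $C$ can be the set of all players.*

*Proof:* Unwinding the definition gives an induced game, with at least one player, that has no leading set. If $\pi$ is connected, it is itself such a game.

Circuits from a fixed base profile can be concatenated and reversed, so their gain vectors form an additive group. If the span of this group contains a strictly positive vector, so does the group: approximate the coefficients by rationals and clear denominators.

Otherwise, Gordan's theorem of the alternative gives a non-zero $\beta\ge0$ orthogonal to every gain vector. Define $V(x)$ by adding up the movers' payoff changes, weighted by $\beta$, along a path from the base profile to $x$. Orthogonality makes this independent of the path, and $V$ extends to the boundary by continuity. It does not depend on $x_j$ when $\beta_j=0$. Hence $\{i:\beta_i>0\}$ is leading, a contradiction.

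So some circuit has all gains positive. They remain positive when the fixed distributions are replaced by nearby smooth positive densities. In the resulting influence graph, let $C$ be a strongly connected component that no outsider influences. Deleting the outsiders' moves leaves the gains in $C$ unchanged, and those outsiders can be given uniform densities. A lone player whom nobody influences gains zero on every circuit, so $C$ has at least two members. Q.E.D.

Label $C=\{1,\dots,m\}$, and let $D_i$ now refer to the induced game. Write $\mathbb T=\mathbb R/\mathbb Z$. Suppose for the moment that player $i$ is confined to a smooth embedded curve $\gamma_i=(x_i,y_i):\mathbb T\to\operatorname{int}Z$. At *phase* $s_i$ she is at $\gamma_i(s_i)$ and receives the private payoff $\Theta_i(s_i)$. With time measured in units of $\Lambda$, noiseless gradient adjustment along the curves is

$$\dot s_i=F_i(s_1,\dots,s_m):=\Lambda\,\frac{\Theta_i'(s_i)+x_i'(s_i)D_i(x_1(s_1),\dots,x_m(s_m))}{|\gamma_i'(s_i)|^2}. \tag{10}$$

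**Lemma 2.** *The curves, the functions $\Theta_i\in C^2(\mathbb T)$ and $\Lambda>0$ can be chosen so that:*

*(i) $s_1=\dots=s_m=t$ solves (10), and $x_1(\cdot)$ is not constant;*

*(ii) if $M$ is the time-one map of the linearization along this solution, then $M^N$ converges as $N\to\infty$ to a matrix $M^\infty$ with equal rows;*

*(iii) if $P_i:\mathbb T\to\mathbb T$ is player $i$'s time-one map when the others follow $s_j=t$, then $P_i'(0)<1$, and the iterates of every point, with at most one exception, converge to $0$.*

Property (ii) keeps the players in step. Property (iii) is needed because noise eventually throws any individual far out of step. If there were a second stable phase, probability could accumulate there and destroy the cycle. The proof, in the Appendix, bends each curve slightly, so that a player's speed responds to her marginal payoff. It also adds to the circuit a pattern of moves that she meets only once per round.

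Now add noise. In the *curve process*, player $i$'s drift is (10) averaged over the others' distributions, and her arclength position receives the noise $\sqrt{2\Lambda\nu_i}\,dB_i$, where $B_i$ is a scalar Wiener process. For $s\in\mathbb T$, let $|s|$ be the distance to $0$. Given $\rho,e>0$, put $q(s)=\min\{1,\max\{0,2|s|/\rho-1\}\}$ and

$$\mathcal T=\Big\{\mu:\ \int|s|\,d\mu_i\le e,\quad\int q\,d\mu_i\le e^2\quad\text{for all }i\in C\Big\}. \tag{11}$$

**Lemma 3.** *There are $\rho,e,\bar\nu>0$ such that, whenever $0<\nu_i\le\bar\nu$ for all $i\in C$, there is a continuous function $T:\mathcal T\to[2,\infty)$ with the following property. The curve process started at any $\mu\in\mathcal T$ satisfies the inequalities in (11) strictly at time $T(\mu)$, and its mean of $x_1$ is not constant on $[0,1]$.*

The proof is in the Appendix. It remains to replace the curves by private payoffs on all of $Z$.

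*Proof of Proposition 2:* Fix $\nu_i\le\bar\nu$ for $i\in C$. Let $\Gamma_i$ be the image of $\gamma_i$, and let $d$ denote distance to $\Gamma_i$.

*The ridge.* There is a smooth function $h_i$ on $Z$ that equals $d^2$ near $\Gamma_i$, is positive off $\Gamma_i$, has zero normal derivative on $\partial Z$, and has negative Laplacian at each critical point off $\Gamma_i$. To construct it, solve $\nabla^2u=-1$ on both components of $Z\setminus\Gamma_i$, with $u=0$ on $\Gamma_i$ and zero normal derivative on $\partial Z$. Reflection gives smoothness at the corners. By Hopf's lemma, $\partial u/\partial d>0$ in a collar of $\Gamma_i$. Scale $u$ so that $u\ge d$ there. Let $\psi(d)$ rise smoothly from $0$ to $1$ inside the collar, and set

$$h_i=\big((1-\psi)d+\psi u\big)^2.$$

The expression in parentheses has positive derivative in $d$ throughout the collar. At any critical point beyond the collar, $\nabla^2h_i=2u\nabla^2u<0$.

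Let $\theta_i^0\in C^2(Z)$ agree near $\Gamma_i$ with the value of $\Theta_i$ at the nearest point of $\Gamma_i$. For a large constant $K$, set

$$\theta_i=\theta_i^0-Kh_i\quad(i\in C),\qquad\qquad \theta_j=K\log\bar f_j(x_j),\quad\nu_j=K\quad(j\notin C).$$

*Players outside $C$.* Without the term from $\pi_j$, player $j$ follows a fixed reflected diffusion run $K$ times faster. That diffusion converges in total variation to the density $\bar f_j(x_j)$, uniformly in the starting point. By Girsanov's theorem, the bounded drift from $\pi_j$ changes the law by $o(1)$ over an interval of length $K^{-1/2}$. So as $K\to\infty$, the distribution of $x_j$ tends to $\bar f_j$, uniformly over times $t\ge K^{-1/2}$ and initial profiles.

*Confinement.* For $i\in C$, the generator is $\mathcal A=\nu_i\nabla^2+(b-K\nabla h_i)\cdot\nabla$, with $b$ bounded independently of $K$. Hence

$$\mathcal Ah_i^2=2h_i\big(\nu_i\nabla^2h_i+b\cdot\nabla h_i-K|\nabla h_i|^2\big)+2\nu_i|\nabla h_i|^2.$$

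Near $\Gamma_i$ we have $|\nabla h_i|^2=4h_i$, so this is at most $O(h_i)-8Kh_i^2$. Away from $\Gamma_i$ it is below a negative constant for large $K$, by compactness and the sign of $\nabla^2h_i$ at critical points. Thus

$$\mathcal Ah_i^2\le-c_1h_i^2+c_2/K, \tag{12}$$

with $c_1,c_2>0$ independent of $K$. Reflection contributes no term. It follows that the inequalities

$$\int h_i^2\,d\mu_i\le\frac{c_2}{c_1K},\qquad i\in C, \tag{13}$$

are preserved over time. Moreover, $h_i^2(z_i(t))-c_2t/K$ is a supermartingale. By optional stopping, if (13) holds initially, the largest distance from $z_i$ to $\Gamma_i$ over any bounded time interval tends to zero in probability as $K\to\infty$.

*The limit.* Suppose initial profiles satisfying (13) converge weakly as $K\to\infty$. I claim that, for the players in $C$ and in time units of $\Lambda$, the solutions converge weakly to the curve process, uniformly on bounded intervals.

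Let $\ell(z)$ be the arclength coordinate of the point of $\Gamma_i$ nearest to $z$. Near $\Gamma_i$ we have $\nabla\ell\cdot\nabla h_i=0$, so $K$ drops out of the equation for $\ell(z_i)$. On $\Gamma_i$, $\nabla\ell$ is the unit tangent and $\nabla^2\ell=0$. Apply Itô's formula until $z_i$ leaves a fixed collar, an event of vanishing probability. It shows that $\ell(z_i)$ obeys the equation of the curve process, with errors $O(d)$ in both coefficients and with the others' actual distributions in the drift.

Drive the curve process by the same scalar Wiener processes, and couple the initial positions so that their distance tends to zero. The drift is Lipschitz in all positions, and the outsiders' distributions converge as shown above. Gronwall's inequality, applied to the sum over $i\in C$ of the expected distances, proves the claim.

*A trapping set.* Extend $|s|$ and $q$ continuously from each $\Gamma_i$ to $Z$. By Tietze's theorem, extend $T$ continuously to all profiles, keeping its bounds. Let $\mathcal T_K$ be the set of profiles on $Z$ that satisfy (11) and (13). It is convex and weakly compact. It has interior points, since point masses at the $\gamma_i(0)$ satisfy all the inequalities strictly.

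For large $K$, every solution starting at $\mu\in\mathcal T_K$ is again in $\mathcal T_K$ at time $\Lambda T(\mu)$, and its mean of $x_1$ is not constant on $[0,\Lambda]$. Indeed, (13) is preserved, and a sequence of counterexamples with $K\to\infty$ would have a limit point contradicting Lemma 3. Fix such a $K$.

The return map of $\mathcal T_K$ is continuous by (F2). The Schauder–Tychonoff theorem gives a fixed point, which proves (a).

Every solution from $\mathcal T_K$ returns to it forever, at intervals between $2\Lambda$ and $\Lambda\max T$. After each return the mean of $x_1$ varies by an amount that is bounded below, by compactness. The states visited by these solutions form a compact set containing no steady state. This set is at a positive distance from the closed set $\mathcal E$, which proves (b). Q.E.D.

Together the two propositions give the characterization.

**Proposition 3.** *For a $C^2$ game $\pi$, the following are equivalent. In (ii), (iii) and (v), the statement is required for all private payoffs in $C^2(Z)$ and all positive noise levels.*

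*(i) The game is layered.*

*(ii) Every solution approaches $\mathcal E$ in time average, as in (8).*

*(iii) Every periodic solution is constant.*

*If $\pi$ is connected, they are also equivalent to each of the following.*

*(iv) The game is a weighted potential game.*

*(v) Every solution converges to a logit equilibrium.*

*Proof:* Proposition 1(a) shows that (i) implies (ii). A periodic solution satisfying (8) lies in $\mathcal E$, so (ii) implies (iii). Proposition 2 shows that (iii) implies (i). For connected games, (i) and (iv) coincide, (iv) implies (v) by Proposition 1(c), and (v) implies (iii). Q.E.D.

The condition is easy to check. A weighted potential exists exactly when there are $\beta_i>0$ with $\beta_i\,\partial^2\pi_i/\partial x_i\partial x_j=\beta_j\,\partial^2\pi_j/\partial x_i\partial x_j$ for all $i\ne j$.

Consider a homogeneous-good Cournot oligopoly, $\pi_i=x_i\,p(\sum_jx_j)$, with $C^2$ inverse demand. The condition reads $\beta_i(p'+x_ip'')=\beta_j(p'+x_jp'')$. Shifting output from $j$ to $i$ at a fixed total forces $p''=0$. If $p''$ is not identically zero, the game is connected. Convergence is therefore guaranteed for all private payoffs exactly when demand is linear on the feasible range.

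A two-player zero-sum game fails the condition unless its cross derivative vanishes identically. Once a private decision is allowed, cycles like those of Mourrat and Pillaud-Vivien (2026) can thus occur with every non-trivial $C^2$ zero-sum interaction, and with equal noise levels.

Finally, when players choose probabilities in a $2\times2$ matrix game, $\pi_i=\alpha_ix_1x_2$ plus affine terms. The game is layered exactly when $\alpha_1\alpha_2\ge0$. The rescaling argument in footnote 20 of Anderson *et al.* (2004) needs a positive factor, so it does not cover matching pennies. Proposition 2 shows that no argument valid for all private payoffs can cover it.

## V. Conclusion

Among $C^2$ games, the layered games are exactly those in which noisy directional learning approaches logit equilibrium in time average regardless of private payoffs, noise levels and initial conditions. When everyone influences everyone else, directly or indirectly, the potential hypothesis of Anderson *et al.* (2004) can be relaxed by allowing unequal weights, and no further.

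Two questions are left open. Proposition 2 uses the private decision, so it does not classify games when private payoffs may depend only on the public decision. Also, for layered games with no weighted potential and infinitely many equilibria, I have proved only the time-average statement (8).

## Appendix

### *Proof of Proposition 1(c)*

Here $S$ contains all players. By (7), $L$ converges and $R\to0$, so the trajectory has a limit point $f^*\in\mathcal E$, and $L$ increases to $L^*=L(f^*)$. Write $f=f^*+u$, where $u$ lies in the space $\mathcal X$ of profiles of continuous functions with mean zero. Let $\mathcal H$ be the $L^2$ closure of $\mathcal X$.

Near $0\in\mathcal X$, both $L$ and its $L^2$ gradient $\mathcal G$ are analytic. The components of $\mathcal G$ are the functions $\beta_i(U_i-\nu_i\log f_i)$ minus their means. On both $\mathcal X$ and $\mathcal H$, the derivative $\mathcal G'(0)$ is an invertible entropy term plus a compact integral operator with continuous kernel. It is self-adjoint on $\mathcal H$, and its null space is a finite-dimensional subspace of $\mathcal X$.

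Let $\Pi$ be the orthogonal projection onto that null space, and put $\mathcal N=\mathcal G+\Pi$. Then $\mathcal N'(0)$ is invertible on both spaces, so $\mathcal N$ has a local analytic inverse on $\mathcal X$. It is also bi-Lipschitz for the $L^2$ norm on a small ball of $\mathcal X$, because $\mathcal G'(u)-\mathcal G'(0)$ has small norm on $\mathcal H$ there.

Put $\bar u=\mathcal N^{-1}(\Pi u)$. Since $\mathcal N(u)-\mathcal N(\bar u)=\mathcal G(u)$, we have $\|u-\bar u\|_2=O(\|\mathcal G(u)\|_2)$. Consequently $\|\mathcal G\|_2=O(\|\mathcal G(u)\|_2)$ on the segment from $u$ to $\bar u$, and the values of $L$ at its ends differ by $O(\|\mathcal G(u)\|_2^2)$.

Łojasiewicz's inequality states that an analytic function $A$ of finitely many variables satisfies $|A-A(0)|^a=O(|\nabla A|)$ near $0$, for some $a\in[\frac12,1)$. Apply it to $L\circ\mathcal N^{-1}$ on the null space. With (7), this gives

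$$|L-L^*|^a=O(\|\mathcal G(u)\|_2)=O(\sqrt{\mathcal D}).$$

If $L$ reaches $L^*$, the solution is stationary from then on. Otherwise, while it is near $f^*$,

$$-\frac d{dt}(L^*-L)^{1-a}\ge c'\sqrt{\mathcal D}\ge c''\|\partial_tf\|_{(H^1)^*}$$

for positive constants $c',c''$. On $\mathcal K$, the dual norm and the sup norm define the same topology. So once the trajectory is close enough to $f^*$, it stays near $f^*$, has finite length in the dual norm, and converges to $f^*$. Q.E.D.

### *Proof of Lemma 2*

*Step 1: a timetable.* Choose a compact interval $X_0$ in the interior of $X$ such that $X_0^m$ contains the circuit and every influence is present within $X_0^m$. For each $i$, fix $x_i^*\in X_0$ such that $D_i(x_i^*,\cdot)$ is not constant on $X_0^{m-1}$. Let $p_i^-$ and $p_i^+$ be profiles with $i$th coordinate $x_i^*$ at which this function attains its minimum and maximum there.

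An excursion that is retraced step by step changes no gain. Add such excursions in $X_0^m$ so that, whenever $j$ influences $i$, some move of $j$ changes $D_i$. For each $i$, also add an excursion that goes to $p_i^-$, continues to $p_i^+$ with $x_i$ held at $x_i^*$, and returns.

Now give every visit a positive duration. In $i$'s excursion, the two visits to $p_i^-$ last $b$, and the visit to $p_i^+$ lasts $d_i=ib/(m+1)$. All other visits in the circuit together last less than $d_0=b/(4(m+1))$. Scale the durations so that the circuit takes one unit of time. This defines a 1-periodic step function $\varphi$ with values in $X_0^m$.

Call each jump time an *event*, owned by the mover. Give each player one extra *dummy* event, at a new time, at which nothing jumps. Denote the events by $t_r$. Choose $\delta<d_0/2$ so that they are more than $8\delta$ apart, and put $\kappa=\delta/4$.

Let $\Delta_{ir}$ be the jump of $D_i(\varphi)$ at $t_r$ if another player owns that event, and zero if $i$ owns it. Then $A_i=\sum_r\Delta_{ir}^2>0$.

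*Step 2: sensitivities.* For a smooth periodic function $k_i$, define the continuous function

$$H_i(\tau)=\int_0^1k_i(s)\big[D_i(\varphi_i(s),\varphi_{-i}(s-\tau))-D_i(\varphi(s))\big]\,ds.$$

I claim that $k_i$ can be chosen so that

$$\Delta_{ir}k_i(t_r+\tau)=\Delta_{ir}^2(\tau+\kappa)\quad\text{and}\quad H_i(\tau)=-\tfrac12A_i\tau(\tau+2\kappa)\qquad\text{for }|\tau|\le\delta, \tag{A1}$$

$$H_i(\tau)<0\qquad\text{for }\delta\le|\tau|\le\tfrac12. \tag{A2}$$

For $|\tau|\le2\delta$, at most one event lies between $s-\tau$ and $s$, so

$$H_i(\tau)=-\sum_r\Delta_{ir}\int_0^\tau k_i(t_r+u)\,du.$$

Take any $k^1$ with $k^1(t_r+u)=\Delta_{ir}(u+\kappa)$ for $|u|\le2\delta$. It satisfies (A1), and it satisfies (A2) for $|\tau|\le2\delta$.

To handle larger shifts, put $g(t)=D_i(x_i^*,\varphi_{-i}(t))$. Let $I_1,I_2$ be the two visits to $p_i^-$ in $i$'s excursion. Let $I$ be the largest interval around the visit to $p_i^+$ on which $g$ equals its maximum. It lies between $I_1$ and $I_2$. Trim $\delta$ from both ends of all three intervals. Let $k^0$ be smooth, positive inside the trimmed $I$, negative inside the trimmed $I_1$ and $I_2$, and zero elsewhere. The corresponding function is

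$$H^0(\tau)=\int_0^1k^0(s)[g(s-\tau)-g(s)]\,ds,$$

and its integrand is never positive. For $|\tau|\le\delta$, both $H^0(\tau)$ and $\Delta_{ir}k^0(t_r+\tau)$ vanish.

Conversely, suppose $H^0(\tau)=0$. After a shift by $-\tau$, the function $g$ is maximal on the trimmed $I$ and minimal on the trimmed $I_1$ and $I_2$. Let $I'$ be the largest interval around the shifted, trimmed $I$ on which $g$ is maximal. Then

$$d_0<d_i-d_0<|I'|<d_i+2d_0<b.$$

The interval $I'$ is a union of visits. It contains no visit of length $b$, and such visits separate those of lengths $d_1,\dots,d_m$. So it contains exactly one of the latter, say of length $d_j$, and $d_j\le|I'|<d_j+d_0$. Thus $|d_i-d_j|<2d_0$, which forces $j=i$. Hence $I'=I$ and $|\tau|\le\delta$, both modulo one.

So $H^0<0$ for $\delta<|\tau|\le\frac12$. By compactness, adding a large multiple of $k^0$ to $k^1$ gives (A1) and (A2).

*Step 3: the curves.* Let $\lambda>0$ be small. In the rest of this proof, the constants in $O(\cdot)$ are independent of $\lambda$ and $\Lambda$, and $o(\cdot)$ refers to $\lambda\to0$. Let $E_i$ be the union of the intervals $[t_r-\lambda^2,t_r+\lambda^2]$ over the events that $i$ owns.

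Construct a smooth embedded closed curve $(\xi_i,y_i)$ in the interior of $Z$ as follows. Outside $i$'s dummy interval, $y_i$ rises at rate $\frac12$, starting from $\frac14$. Outside $E_i$, put $\xi_i=\varphi_i$, and interpolate each jump monotonically within its interval. During the dummy interval, the curve returns from top to bottom around the left of $X_0$, along a path that includes a vertical segment. This can be done with speed at least $\frac12$ everywhere and with $\int|\xi_i'|=O(1)$.

Choose a smooth periodic $\zeta_i$ with $\zeta_i'=k_i$ outside $E_i$ and $\zeta_i'=0$ on the vertical segment. Set

$$x_i=\xi_i+\frac{\lambda}{4\Lambda}\zeta_i,\qquad\gamma_i=(x_i,y_i),\qquad x(s)=(x_1(s),\dots,x_m(s)).$$

Take $\Lambda\ge1$ so large, given $\lambda$, that $\gamma_i$ is embedded in the interior of $Z$ with speed at least $\frac14$, that $\sup|x_i-\xi_i|+\int|x_i'-\xi_i'|\le\lambda^2$, and that

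$$\frac1\Lambda\int_0^1|\gamma_i'|^2\,ds<\int_0^1D_i(x(s))\,x_i'(s)\,ds. \tag{A3}$$

The last requirement can be met because, as $\Lambda\to\infty$, the left side tends to zero and the right side tends to $i$'s gain, which is positive.

Now reparametrize the vertical segment within its time interval, at a positive but uneven speed, until (A3) is an equality. This does not alter $x_i(\cdot)$. Then

$$\Theta_i'=|\gamma_i'|^2/\Lambda-D_i(x(s))\,x_i'$$

defines a periodic $C^2$ function, and (10) becomes

$$F_i=1+\chi_i(s_i)\big[D_i(x_1(s_1),\dots,x_m(s_m))-D_i(x(s_i))\big],\qquad\chi_i=\frac{\Lambda x_i'}{|\gamma_i'|^2}.$$

This proves (i); note that $x_1$ is not constant because player 1's gain is positive. By construction,

$$|\chi_i|\le4\Lambda\ \text{ everywhere},\qquad\chi_i=\lambda k_i+O(\lambda^3)\ \text{ and }\ x_i'=O(\lambda/\Lambda)\ \text{ outside }E_i. \tag{A4}$$

*Step 4: locating the fixed points of $P_i$.* Write $\dot s=F(s,t)$ for player $i$'s equation when the others follow $s_j=t$. By (A4), $F=1+O(\lambda)$ whenever $s\notin E_i$. The same holds when $s\in E_i$ and $|s-t|\le2\delta$. In that case no other player's event interval lies between $s$ and $t$, so $x_j(t)-x_j(s)=O(\lambda/\Lambda)$ for $j\ne i$.

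Let $\tau\in[-\frac12,\frac12]$ be a fixed point of $P_i$. Solutions cannot cross the solutions $s=t+\text{integer}$, so the one starting at $\tau$ satisfies $s(t+1)=s(t)+1$. It crosses each interval outside $E_i$ exactly once per period, at speed $1+O(\lambda)$. This leaves time $O(\lambda)$ for $E_i$. Therefore $s(t)-t=\tau+O(\lambda)$ throughout. The time spent outside $E_i$ is

$$\int_{[0,1]\setminus E_i}\frac{ds}{F}=1-\lambda H_i(\tau)+O(\lambda^2). \tag{A5}$$

To see this, expand $1/F$ using (A4). The bracket in $F$ agrees with the bracket in $H_i(\tau)$ up to $O(\lambda^2)$, except when $s$ or $s-\tau$ is within $O(\lambda)$ of an event. The exceptional set has measure $O(\lambda)$.

The time in (A5) is at most one, so $H_i(\tau)\ge-O(\lambda)$. For small $\lambda$, (A2) then gives $|\tau|<\delta$. It follows that $F=1+O(\lambda)$ along the whole solution, and the time spent in $E_i$ is $O(\lambda^2)$. Now (A5) gives $H_i(\tau)=O(\lambda)$. By (A1), $\tau$ is within $O(\lambda)$ of either $0$ or $-2\kappa$.

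*Step 5: stability.* Along the same solution, $\partial F/\partial t=\sum_{j\ne i}a^\tau_{ij}(t)$, where

$$a^\tau_{ij}(t)=\chi_i(s(t))\,\frac{\partial D_i}{\partial x_j}\big(x_i(s(t)),x_{-i}(t)\big)\,x_j'(t).$$

By (A4), times outside $E_j$ contribute $O(\lambda^2)$ to $\int|a^\tau_{ij}|$. During an event $t_r$ owned by $j$, we have $\chi_i(s(t))=\lambda k_i(t_r+\tau)+O(\lambda^2)$, and all coordinates except $x_j$ are within $\lambda^2$ of their timetable values. The product of the last two factors therefore integrates to $\Delta_{ir}+o(1)$ over that event, and its absolute value integrates to $O(1)$. Using (A1),

$$\int_0^1|a^\tau_{ij}|\,dt=O(\lambda),\qquad\int_0^1a^\tau_{ij}\,dt=\lambda(\tau+\kappa)\sum_{r\text{ owned by }j}\Delta_{ir}^2+o(\lambda). \tag{A6}$$

Along the solution, $\log F$ is periodic with derivative $\partial_sF+\partial_tF/F$. Hence

$$\log P_i'(\tau)=\int_0^1\partial_sF\,dt=-\int_0^1\frac{\partial_tF}{F}\,dt=-\lambda A_i(\tau+\kappa)+o(\lambda).$$

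For small $\lambda$, every fixed point near $0$ has $P_i'<1$, and every fixed point near $-2\kappa$ has $P_i'>1$. Adjacent fixed points cannot be of the same type. So $0$ is the only fixed point of the first kind, and there is at most one of the second. Since $P_i$ is an orientation-preserving circle diffeomorphism with a fixed point, every orbit converges to a fixed point. This proves (iii).

Write $a_{ij}=a_{ij}^0$. Since $F_i(t,\dots,t)=1$, the linearization of (10) is

$$\dot u_i=\sum_{j\ne i}a_{ij}(t)(u_j-u_i). \tag{A7}$$

By (A6), $M=\mathrm{Id}+\lambda Q+o(\lambda)$, where $Q$ has zero row sums and off-diagonal entries $Q_{ij}=\kappa\sum_{r\text{ owned by }j}\Delta_{ir}^2$. These entries are non-negative, and positive when $j$ influences $i$. So $Q$ generates an irreducible Markov chain. Its eigenvalue zero is simple, and its other eigenvalues have negative real parts. The matrix $M$ fixes $(1,\dots,1)$ exactly, and for small $\lambda$ its other eigenvalues lie inside the unit circle. This proves (ii). Q.E.D.

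### *Proof of Lemma 3*

The curves are now fixed. Put $\varepsilon_i=\Lambda\nu_i$ and $\varepsilon=\max_i\varepsilon_i$. Phase and arclength are related by a fixed diffeomorphism. In arclength, the noise is additive and the drift is Lipschitz. If $\int|s|\,d\mu_i\le e$ for all $i$, Gronwall's inequality gives

$$\mathrm E|s_i(t)-t|=O(e+\sqrt\varepsilon) \tag{A8}$$

on any fixed time interval. Each player's drift is then within $O(e+\sqrt\varepsilon)$ of the *reference drift*, which she would have if the others followed $s_j=t$.

Choose an integer $N\ge3$ with $P_i'(0)^N\le1/32$ for all $i$ and $\|M^N-M^\infty\|\le1/16$ in the maximum row-sum norm. The remaining constants are chosen in the order $\rho$, $c$, $\eta$, $J$, $e$, $\bar\nu$.

*Step 1: one block.* Suppose that

$$\int|s|\,d\mu_i\le e\le\rho<\tfrac14\quad\text{and}\quad\mu_i(|s|>\rho)\le2e^2\qquad\text{for all }i. \tag{A9}$$

Let $\iota$ be a continuous function on $\mathbb T$ with $\iota(s)=s$ on $[-\frac14,\frac14]$ and $|\iota(s)|\le|s|$. Let $\sigma(\mu)$ be the common entry of the vector $M^\infty(\int\iota\,d\mu_i)_i$. It is continuous in $\mu$ and of size $O(e)$. A *block* runs the process for time $N-\sigma(\mu)$.

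First omit the noise, and put $u_i=s_i-t$, with $|u_i(0)|\le\frac12$. On $[0,N+1]$, Gronwall's inequality gives $u_i(t)=O(|u_i(0)|+e)$. Since $F_i$ is $C^1$,

$$\dot u_i=\sum_{j\ne i}a_{ij}(t)(\mathrm Eu_j-u_i)+r_i,\qquad\mathrm E|r_i|\le\omega(\rho)e+O(e^2),$$

where $\omega(\rho)\to0$ as $\rho\to0$. The two parts of this bound come from initial phases inside and outside $[-\rho,\rho]$. Without $r_i$, the means follow (A7), and the solution at time $N$ is

$$(M^N\mathrm Eu(0))_i+P_i'(0)^N\big(u_i(0)-\mathrm Eu_i(0)\big).$$

Its expected distance from $\sigma(\mu)$ is at most $e/8+O(e^2)$. Changing the time from $N$ to $N-\sigma$ changes $u_i$ by $O(e^2)$ in mean, and $s_i(N-\sigma)-N=u_i(N-\sigma)-\sigma$. Restoring the noise adds $O(\sqrt\varepsilon)$. So at the end of the block,

$$\mathrm E|s_i|\le e/8+O\big(\omega(\rho)e+e^2+\sqrt\varepsilon\big)<e, \tag{A10}$$

provided $\rho$, then $e$, and then $\bar\nu$ are small. Fix such a $\rho$, small enough also that $|P_i^N(s)|\le|s|/8$ for $|s|\le\rho$.

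*Step 2: falling out of step is rare.* By (A8) and Gronwall's inequality, there is $\delta_1>0$, independent of small $e$ and $\varepsilon$, with the following property. A player who starts a block with $|s|\le\rho$, and whose accumulated noise stays within $\delta_1$ of zero, ends it with $|s|\le\rho/2$. The Gaussian maximal inequality bounds the probability of failure by $2\exp(-c/\varepsilon_i)$, where $c=\delta_1^2/(4(N+1))$.

*Step 3: getting back in step is less rare.* Fix a small $\eta>0$ with $\eta^2<c$. Under the reference drift, replace the noise by one of the two paths $\pm\eta\min\{t,1\}$. By comparison and compactness, the two resulting positions at time one are a positive distance apart on the circle, uniformly in the starting point. So one of them is a fixed distance from the exceptional point in Lemma 2(iii). The iterates of $P_i$ converge uniformly away from that point. Hence there is an integer $J$ such that, from every starting point, one of the two paths leads to $|s(JN)|\le\rho/8$.

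Start the process at $\mu\in\mathcal T$ and run $J$ successive blocks. Their total duration is the function $T(\mu)=JN+O(Je)$, which is continuous. By Step 2, the probability of $|s|>\rho$ at the start of any block is at most $e^2+2J\exp(-c/\varepsilon_i)$, which is at most $2e^2$ for small $\bar\nu$. By induction, (A9) and (A10) hold for every block. This gives the first strict inequality in (11).

Apply (A8) and Gronwall's inequality on $[0,JN+1]$. For small $e$ and $\varepsilon$, a player whose noise stays in a sufficiently narrow fixed tube around the appropriate path ends with $|s|\le\rho/2$, wherever she started.

Schilder's theorem states that the probability that $\sqrt{2\varepsilon_i}B_i$ stays in a given tube around a piecewise smooth path $\psi$ from the origin is at least $\exp(-(\frac14\int\dot\psi^2+o(1))/\varepsilon_i)$ as $\varepsilon_i\to0$; see Freidlin and Wentzell (2012, Ch. 3). Here $\int\dot\psi^2=\eta^2<c$, so that probability is at least $\exp(-c/(2\varepsilon_i))$ for small $\bar\nu$.

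Treating initial phases outside and inside $[-\rho,\rho]$ separately, we find that at time $T(\mu)$,

$$\mathrm E\,q(s_i)\le\big(1-\exp(-c/(2\varepsilon_i))\big)e^2+2J\exp(-c/\varepsilon_i)<e^2$$

for small $\bar\nu$. This is the second strict inequality.

Finally, (A8) shows that on $[0,1]$ player 1's mean public decision is uniformly close to the non-constant function $x_1(t)$. It is therefore not constant when $e$ and $\bar\nu$ are small. Q.E.D.
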